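# On the quadratic knapsack problem over profit classes closed under bundling

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bökler, Chimani and Wagner (Math Methods Oper Res, 2022) showed that the Rectangular Knapsack Problem is **NP**-hard and has an FPTAS. Its profit matrices form a class that is closed under *bundling*, i.e., under replacing the items by non-negative combinations of items. We classify the approximability of the Quadratic Knapsack Problem on every class of non-negative matrices with this property. There is an FPTAS if the rank is bounded. There are a constant-factor approximation and a quasi-polynomial scheme if some identity matrix is not a limit of members of the class. There is a PTAS if, in addition, for every $\delta>0$ the class omits some symmetric matrix with entries in $[1,1+\delta]$. These algorithms are deterministic and unconditional. Each condition is also necessary, already for a cardinality constraint, assuming a non-uniform form of $\mathbf{FPT}\ne\mathbf{W[1]}$, the Almost-Exponential Time Hypothesis and the Small-Set Expansion Hypothesis. As an application, max-sum dispersion under a knapsack constraint has a PTAS in $\ell_p$ for every fixed finite $p\ge1$, in arbitrary dimension.

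**Keywords** Quadratic optimization · Knapsack problems · Approximation schemes · Complexity classification

## 1 Introduction

Our subject is the following problem of Gallo et al. (1980).

**Definition 1** Given a symmetric matrix $Q\in\mathbb{Q}_{\ge0}^{n\times n}$, positive integer weights $w$, and $\kappa\in\mathbb{N}$, the *Quadratic Knapsack Problem* (QKP) is

$$\max\ q(x):=x^\mathsf{T}Qx\quad\text{s.t.}\quad w^\mathsf{T}x\le\kappa,\quad x\in\{0,1\}^n.$$

The *cardinality case* is $w=\mathbf 1$. We write QKP($\mathcal C$) if $Q$ is promised to lie in a class $\mathcal C$. ◁

The Rectangular Knapsack Problem (RKP) of Schulze et al. (2020) is the cardinality case with $q(x)=(a^\mathsf{T}x)(b^\mathsf{T}x)$ for non-negative $a,b$. Its items are rectangles, and a selection is valued by the area of the rectangle obtained by adding up widths and heights. So a combination of items is again an item of the same kind. We take this feature as an axiom.

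**Definition 2** A *bundle* is a vector in $\mathbb R^n_{\ge0}$. The *Gram matrix* of bundles $b_1,\dots,b_k$ under $Q$ has the entries $b_i^\mathsf{T}Qb_j$. A non-empty class $\mathcal C$ of real, symmetric, non-negative matrices is *closed under bundling*, or simply *closed*, if it contains all Gram matrices of bundles under its members. ◁

No topological closedness is required. Among non-negative matrices, those of rank at most $r$, those with at most $r$ positive eigenvalues, and the positive semidefinite ones form closed classes. Any family, such as the distance matrices of a normed space, generates a closed class.

Bökler et al. (2022) determined the status of RKP: it is **NP**-hard and has a fully polynomial-time approximation scheme (FPTAS). They treat the two factors as separate objectives and approximate the Pareto front, building on Erlebach et al. (2002). Such arguments extend to monotone functions of a fixed number of non-negative linear forms, and hence to fixed *non-negative* rank (Mittal and Schulz 2013; see also Elbassioni and Nguyen 2014). This does not cover fixed rank: the matrices $((i-j)^2)_{i,j}$ have rank 3 and unbounded non-negative rank (Beasley and Laffey 2009).

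Other known cases behave differently. Distance matrices give the *max-sum dispersion* problem. Under a cardinality constraint, it has a polynomial-time approximation scheme (PTAS) for distances of negative type, which include $\ell_p$ for $1\le p\le2$ (Cevallos et al. 2016). For general metrics it has a quasi-polynomial scheme (QPTAS) (Abboud et al. 2022). For unrestricted QKP only polynomial ratios are known (Taylor 2016), and almost-polynomial ratios are conditionally excluded (Manurangsi 2026).

Pferschy and Schauer (2016) restrict the support graph of $Q$ instead. Their classes are not closed, so their results are complementary to ours. General criteria for approximability have been given for Max-CSPs on classes of structures (Romero et al. 2023) and for arbitrary quadratic forms on classes of convex bodies (Bhattiprolu et al. 2021). We know of no such criterion for QKP.

**Our contribution.** We show that three conditions govern QKP on closed classes.

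- **(R)** The members of $\mathcal C$ have bounded rank.
- **(I)** For some $k$, the identity matrix $I_k$ is not a limit of members of $\mathcal C$.
- **(J)** For every $\delta>0$, some symmetric matrix with all entries in $[1,1+\delta]$ is not in $\mathcal C$.

The hypotheses CH, Almost-ETH and SSEH are stated in Definition 4. Only the negative statements use them.

**Theorem 3** *Let $\mathcal C$ be closed under bundling.*

*(a) If (R) holds and all members are positive semidefinite, the cardinality case of* QKP($\mathcal C$) *is solvable in polynomial time. Otherwise it is not, assuming CH.*

*(b) If (R) holds,* QKP($\mathcal C$) *has an FPTAS. Otherwise it has none, assuming CH.*

*(c) If (I) and (J) hold,* QKP($\mathcal C$) *has a PTAS. Otherwise it has none, assuming Almost-ETH and SSEH.*

*(d) If (I) holds,* QKP($\mathcal C$) *has a polynomial-time constant-factor approximation and a QPTAS. Otherwise it has neither, assuming Almost-ETH and SSEH.*

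*All algorithms are deterministic. All negative statements hold in the cardinality case.*

We prove the negative statements in Sect. 3. In Sect. 4 we show that, under (I), the profit matrix lies entrywise below a rank-one matrix that overestimates the optimum only by a constant factor. This turns every instance into a dense one. In Sect. 5 we derive an FPTAS whose exponent in the input length does not depend on the rank.

In Sect. 6 we show that a sampling algorithm is a PTAS under (I) and (J). The main step is a fixed-point argument: if sampling fails, the samples can be bundled into *every* matrix near the all-ones matrix. As an application we obtain the PTAS for dispersion in $\ell_p$, which to our knowledge is new for $2<p<\infty$ even in the cardinality case.

## 2 Preliminaries

We write $N$ for the encoding length, $\mathrm{OPT}$ for the optimal value, $J$ for the all-ones matrix and $e_i$ for the unit vectors. We set $\langle a,b\rangle:=a^\mathsf{T}Qb$. Inequalities between vectors or matrices are entrywise. Note that $q$ is monotone on bundles. A closed class contains the principal submatrices and positive multiples of its members. By a PTAS we mean a polynomial-time $(1-\varepsilon)$-approximation for each fixed $\varepsilon>0$.

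**Definition 4** We use the following hypotheses.

- **CH** (clique hypothesis). There is no constant $c$ such that, for every fixed $k$, $k$-CLIQUE is solvable in time $\mathcal O(n^c)$. This is a non-uniform form of $\mathbf{FPT}\neq\mathbf{W[1]}$, and it implies $\mathbf P\ne\mathbf{NP}$.
- **Almost-ETH** (Manurangsi 2026). For no $\gamma>0$ is 3-SAT on $n$ variables solvable in time $\mathcal O(2^{n^{1-\gamma}})$. In particular, **NP**-hard problems have no quasi-polynomial algorithms.
- **SSEH** (Raghavendra and Steurer 2010). For every $\eta>0$ there is $\delta>0$ such that the following is **NP**-hard. Given the random-walk matrix $W$ of a regular graph on $n$ vertices and $\kappa=\delta n$, decide whether some $\kappa$-set $S$ has $\mathbf 1_S^\mathsf{T}W\mathbf 1_S\ge(1-\eta)\kappa$, or all $\kappa$-sets have $\mathbf 1_S^\mathsf{T}W\mathbf 1_S\le\eta\kappa$. ◁

We do not use the Exponential Time Hypothesis itself; see Manurangsi (2026) on its recent refutation.

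For RKP, the function $\sqrt q$ is a geometric mean and thus concave. Condition (I) yields an approximate version of this property.

**Definition 5** For $\alpha\ge1$, the matrix $Q$ is *$\alpha$-concave* if every finite family of bundles satisfies

$$\Big(\sum_i\sqrt{q(b_i)}\Big)^2\le\alpha\, q\Big(\sum_i b_i\Big).$$

◁

The least such $\alpha$ resembles an independence number in the formulation of Motzkin and Straus (1965).

**Lemma 6** *(i) If a closed class satisfies (I), all its members are $\alpha$-concave for a common $\alpha$. (ii) A symmetric non-negative matrix with at most $r$ positive eigenvalues, $r\ge1$, is $r$-concave.*

**Proof** By monotonicity we may drop bundles with $q(b_i)=0$. Let $G$ be the Gram matrix of the bundles $b_i/\sqrt{q(b_i)}$. It has unit diagonal, and it suffices to show $\lambda^\mathsf{T}G\lambda\ge1/\alpha$ for all probability vectors $\lambda$.

(i) There are $k\ge2$ and $\tau>0$ such that every $k\times k$ member with unit diagonal has an off-diagonal entry of at least $\tau$. Draw $i_1,\dots,i_k$ independently from $\lambda$. The matrix $(G_{i_ai_b})_{a,b}$ is such a member. Taking expectations gives $\binom k2\lambda^\mathsf{T}G\lambda\ge\tau$.

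(ii) Let $\lambda$ minimize $\mu:=\lambda^\mathsf{T}G\lambda$, restrict $G$ to the support of $\lambda$, and let $\Lambda:=\operatorname{diag}(\lambda)$. Optimality gives $G\lambda=\mu\mathbf 1$. So $G\Lambda$ is non-negative with row sums $\mu$, and its eigenvalues are at most $\mu$. It is similar to $\Lambda^{1/2}G\Lambda^{1/2}$, which has at most $r$ positive eigenvalues. Hence $1=\operatorname{tr}(G\Lambda)\le r\mu$. □

We handle the knapsack constraint by the standard device of guessing the heaviest items. For a feasible set $H$ of $h$ items with smallest weight $\omega$, the associated *$h$-relaxation* is

$$K:=\{y\in[0,1]^n:\ w^\mathsf{T}y\le\kappa,\ \ y_j=1\text{ for }j\in H,\ \ y_j=0\text{ for }j\notin H\text{ with }w_j>\omega\}.$$

There are at most $n^h$ of these. Every feasible solution with at least $h$ items lies in one of them. The next lemma derandomizes scaled independent rounding, cf. Cevallos et al. (2016, Remark 2).

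**Lemma 7** *Let $0<\varepsilon\le1/2$ and $h\ge2/\varepsilon^3$. From a rational point $y$ of an $h$-relaxation, we can compute in polynomial time a feasible solution $x$ with $q(x)\ge(1-\varepsilon)^3q(y)$.*

**Proof** Assume $q(y)>0$. Let $w'_j:=\min\{w_j,\omega\}$ and $B:=w'^\mathsf{T}y\ge h\omega$. Draw independent bits $x_j$ with means $(1-\varepsilon)y_j$. If $w_j>\omega$, then $y_j$ is integral and $x_j\le y_j$. Thus every outcome with $w'^\mathsf{T}x\le B$ is feasible.

Let $D:=w'^\mathsf{T}x-(1-\varepsilon)B$. Conditioned on $x_i=x_j=1$, its variance is at most $\omega B$ and its mean lies in $[0,2\omega]$. So its conditional second moment is at most $2B^2/h\le\varepsilon^3B^2$. Therefore

$$\Phi(x):=q(x)\big(1-D^2/(\varepsilon B)^2\big)$$

has expectation at least $(1-\varepsilon)^3q(y)$. Since $\Phi$ is a polynomial of degree four, the method of conditional expectations finds an outcome with at least this value. As $\Phi(x)>0$, we have $|D|<\varepsilon B$. Hence $x$ is feasible, and $q(x)\ge\Phi(x)$. □

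## 3 Hardness

Throughout this section, $\mathcal C$ is closed and all instances have $w=\mathbf 1$ and $\kappa\le n$. By monotonicity, we only need to consider solutions with exactly $\kappa$ items.

For a non-zero member of $\mathcal C$, let $z$ be the positive multiple of $\mathbf 1$ with $q(z)=1$. For $\sigma\in\{-1,1\}$, a *$(d,\sigma)$-frame* consists of real vectors $v_1,\dots,v_d$ with $q(v_l)=\sigma$ that are $\langle\cdot,\cdot\rangle$-orthogonal to $z$ and to each other. The following construction generalizes the reduction of Bökler et al. (2022), which corresponds to $d=1$ and $\sigma=-1$.

**Lemma 8** *Fix a member of $\mathcal C$ with a $(d,\sigma)$-frame. There is an integer $\Gamma$ with the following property. Let*

$$g(x)=\sigma\|Cx\|_2^2+c^\mathsf{T}x+c_0,\qquad x\in\{0,1\}^m,$$

*where $C$ has $d$ rows and all entries of $C,c,c_0$ are integers of absolute value at most $L$, with $L\ge1$. In polynomial time we can construct an instance of* QKP($\mathcal C$) *such that any $(1-\varepsilon)$-approximate solution with $1/\varepsilon=8\Gamma^2m^4L^2$ decides whether $\max g\ge0$.*

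**Proof** Add $m$ dummy variables with zero coefficients. Set $\kappa:=m$, $t:=1/(\Gamma mL)$, and

$$b_i:=\Big(1+\frac{t^2c_i}{2m}\Big)z+t\sum_{l=1}^dC_{li}v_l,\qquad i=1,\dots,2m.$$

As $z>0$, these are bundles once $\Gamma\ge2$ is large enough in terms of $z$ and the frame. Their Gram matrix lies in $\mathcal C$ and has the rational entries

$$\Big(1+\frac{t^2c_i}{2m}\Big)\Big(1+\frac{t^2c_j}{2m}\Big)+\sigma t^2(C^\mathsf{T}C)_{ij}.$$

We use it as profit matrix. Let $\Theta:=m^2-t^2c_0\in(0,2m^2]$. A solution with exactly $m$ items has value

$$\Theta+t^2g(x)+t^4(c^\mathsf{T}x)^2/(4m^2),$$

and the last term lies in $[0,t^2/4]$. The dummies complete any choice of original variables to such a solution. So $\mathrm{OPT}\ge\Theta$ if $\max g\ge0$, and $\mathrm{OPT}\le\Theta-3t^2/4$ otherwise. Finally, $\varepsilon\Theta\le t^2/4$. □

**Theorem 9** *If some member of $\mathcal C$ is not positive semidefinite,* QKP($\mathcal C$) *is **NP**-hard. If (R) fails, it has no FPTAS, assuming CH.*

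**Proof** If $q(v)<0$, then also $q(v-\langle v,z\rangle z)<0$, which yields a $(1,-1)$-frame. Lemma 8 with $g(x)=-(a^\mathsf{T}x-a_0)^2$ is then a reduction from SUBSET SUM.

Now let (R) fail. Fix $k$ and let $d:=k(k+1)$. Take a member of rank at least $2d$. Its form has rank at least $2d-1$ on the orthogonal complement of $z$. Diagonalizing it there yields a $(d,\sigma)$-frame for some $\sigma$.

We encode $k$-CLIQUE by a Sidon set, as Froese et al. (2025) do for problems on zonotopes. Consider a graph on $\{0,\dots,n-1\}$ with at least one edge, and label vertex $v$ by $a_v:=v+2nv^2$. The sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

Let the index $e$ range over the elements $i$ and the pairs $ij$ of $\{1,\dots,k\}$. Let $\mathcal A_i$ be the set of all labels, and let $\mathcal A_{ij}$ be the set of sums $a_u+a_v$ over all edges $uv$. There is a $k$-clique if and only if $\prod_e\mathcal A_e$ meets the subspace

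$$U:=\{s:\ s_{ij}=s_i+s_j\text{ for all pairs }ij\}.$$

*Case $\sigma=-1$.* Use a variable $x_{e,a}$ for every $a\in\mathcal A_e$, and set

$$s_e:=\sum_aa\,x_{e,a},\qquad g:=-\sum_e\Big(\sum_ax_{e,a}-1\Big)^2-\sum_{ij}(s_{ij}-s_i-s_j)^2.$$

*Case $\sigma=1$.* Use a variable $x_{e,a}$ for every $a\in\mathcal A_e$ that has a successor $a'$ in $\mathcal A_e$. With $m_e:=\min\mathcal A_e$, set

$$s_e:=m_e+\sum_a(a'-a)x_{e,a},\qquad r_e:=m_e^2+\sum_a(a'^2-a^2)x_{e,a}.$$

The selected intervals $[a,a']$ have total length $s_e-m_e$, and $r_e-m_e^2$ is the integral of the increasing function $\xi\mapsto2\xi$ over them. So $r_e\ge s_e^2$, with equality exactly if they form an initial segment. Initial segments produce exactly the values $s_e\in\mathcal A_e$. Let $P$ be the Euclidean projection onto $U$, and set

$$g:=\|Ps\|_2^2-\sum_er_e\ \le\ \|Ps\|_2^2-\|s\|_2^2\ \le\ 0.$$

In both cases, $\max g\ge0$ if and only if there is a $k$-clique. After multiplication by a square that depends only on $k$, and after adding zero rows, $g$ has the form required in Lemma 8. For fixed $k$ we have $m\in\mathcal O(n^2)$ and $L\in\mathcal O(n^6)$. An FPTAS would thus solve $k$-CLIQUE in polynomial time with an exponent independent of $k$. □

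**Theorem 10** *If (J) fails,* QKP($\mathcal C$) *has no PTAS, assuming Almost-ETH.*

**Proof** Under Almost-ETH, no polynomial-time algorithm distinguishes graphs with a $\kappa$-clique from graphs in which any $\kappa$ vertices span at most $\frac12\binom\kappa2$ edges (Manurangsi 2026, Theorem 1, which strengthens the gap of Braverman et al. 2017).

Choose a rational $\delta>0$ such that $\mathcal C$ contains all symmetric matrices with entries in $[1,1+\delta]$. For a graph with adjacency matrix $A$, take $Q:=J+\delta(I+A)$. For $\kappa\ge2$, the optimum is $(1+\delta)\kappa^2$ in the first case and at most $(1+3\delta/4)\kappa^2$ in the second. □

The last reduction is close to the one for sparse PCA by Chan et al. (2016).

**Theorem 11** *If (I) fails, approximating* QKP($\mathcal C$) *within any constant factor is **NP**-hard, assuming SSEH.*

**Proof** First, $\mathcal C$ contains $I+\tau J$ in every order and for every $\tau>0$. Indeed, $(I+\tau J)^{1/2}$ has positive entries. So does $M:=G^{-1/2}(I+\tau J)^{1/2}$ for a member $G$ close enough to $I$, and $M^\mathsf{T}GM=I+\tau J$.

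Given $W$ and $\kappa\ge2$ as in SSEH, let $\tau:=\eta/n$ and

$$Q:=W^\mathsf{T}(I+\tau J)W=W^2+\tau J\in\mathcal C.$$

In the first case of SSEH, the Cauchy–Schwarz inequality gives $\mathrm{OPT}\ge(1-\eta)^2\kappa$.

In the second case, consider a $\kappa$-set $S$ and $f:=W\mathbf 1_S$. The entries of $f$ lie in $[0,1]$ and sum to $\kappa$. Let $T$ index the $\kappa$ largest ones. A random $\kappa$-subset of $S\cup T$ contains any one or two given vertices with probability at least $1/6$. Hence

$$\mathbf 1_T^\mathsf{T}f\le\mathbf 1_{S\cup T}^\mathsf{T}W\mathbf 1_{S\cup T}\le6\eta\kappa.$$

Entries outside $T$ are therefore at most $6\eta$, and $\|f\|_2^2\le12\eta\kappa$. Thus $\mathrm{OPT}\le13\eta\kappa$. The gap is unbounded as $\eta\to0$. □

Theorems 9–11 give all negative statements of Theorem 3.

## 4 A constant factor via a rank-one envelope

From now on, we scale the input so that $Q$ is integral, and we assume $\mathrm{OPT}\ge1$. Rescaling weighted instances to dense ones goes back at least to Fernandez de la Vega et al. (2005), who scale by degrees. Here the scaling must fit the knapsack constraint, and we obtain it from a saddle point.

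**Lemma 12** *Let $Q$ be $\alpha$-concave and let $K$ be an $h$-relaxation. In polynomial time, we can either establish that $q<1$ on $K$, or find a vector $\pi>0$, a number $s>0$ and a point $\hat y\in K$, all rational, with*

$$sQ\le\pi\pi^\mathsf{T},\qquad\pi^\mathsf{T}y\le1\ \text{ for all }y\in K,\qquad s\,q(\hat y)\ge\frac1{16\alpha}.$$

**Proof** Let $\theta:=1/(4n)$ and $M:=\max_{ij}Q_{ij}/\theta$. Let $P$ be the polytope of all $\rho\in[\theta,M]^n$ with

$$\rho_i/t+t\rho_j/Q_{ij}\ge2$$

for all $i,j$ with $Q_{ij}>0$ and all integer powers of two $t\in[\theta,2M]$. By the AM–GM inequality, $P$ contains every $\rho\in[\theta,M]^n$ with $\rho\rho^\mathsf{T}\ge Q$. Conversely, choosing $t\in[\rho_i,2\rho_i)$ shows that every $\rho\in P$ satisfies $2\rho\rho^\mathsf{T}\ge Q$.

By linear programming, compute a saddle point $(\hat\rho,\hat y)$ for

$$\Pi:=\min_{\rho\in P}\max_{y\in K}\rho^\mathsf{T}y=\max_{y\in K}\min_{\rho\in P}\rho^\mathsf{T}y.$$

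We have $q\le2\Pi^2$ on $K$, so we are done if $\Pi<1/2$. Otherwise, $\pi:=\hat\rho/\Pi$ and $s:=1/(2\Pi^2)$ satisfy the first two claims.

For the third, minimize $\rho^\mathsf{T}\hat y$ subject to $\rho\ge\theta\mathbf 1$ and $\rho\rho^\mathsf{T}\ge Q$. Truncating the entries at $M$ preserves feasibility, so there is a minimizer $\rho$ that lies in $P$. In the variables $\ln\rho_i$, all constraints are linear. The Karush–Kuhn–Tucker conditions thus give multipliers $\mu_i,\nu_{ij}\ge0$ with

$$\hat y_i\rho_i=\mu_i+\sum_j(\nu_{ij}+\nu_{ji}).\tag{1}$$

Here $\nu_{ij}>0$ only if $\rho_i\rho_j=Q_{ij}$. Also, $\mu_i>0$ only if $\rho_i=\theta$, so $\mu_i\le\theta$ by (1).

The bundles $b_{ij}:=\nu_{ij}(e_i/\rho_i+e_j/\rho_j)$ satisfy $q(b_{ij})\ge2\nu_{ij}^2$, and their sum is at most $\hat y$ by (1). By $\alpha$-concavity, $2(\sum_{ij}\nu_{ij})^2\le\alpha q(\hat y)$. Summing (1) over $i$ gives

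$$\Pi\le\rho^\mathsf{T}\hat y\le\tfrac14+2\sum_{ij}\nu_{ij}\le\tfrac14+\sqrt{2\alpha q(\hat y)}.$$

Since $\Pi\ge1/2$, we obtain $q(\hat y)\ge\Pi^2/(8\alpha)$. □

All our algorithms share an outer loop with a parameter $h\ge16$. They enumerate the feasible solutions with fewer than $h$ items. They then apply Lemma 12 to every $h$-relaxation, skip those for which it reports $q<1$, and process the others. They return the best feasible solution found.

In each analysis, we may therefore assume that an optimal solution $x^*$ lies in the relaxation $K$ under consideration. This relaxation is not skipped.

**Algorithm 1** Use $h=16$. For each relaxation, round $\hat y$ by Lemma 7 with $\varepsilon=1/2$. ◁

**Theorem 13** *Algorithm 1 runs in polynomial time. If $Q$ is $\alpha$-concave, it returns a solution of value at least $\mathrm{OPT}/(128\alpha)$.*

**Proof** The rounded solution $x$ has $s\,q(x)\ge1/(128\alpha)$, whereas $s\,\mathrm{OPT}\le(\pi^\mathsf{T}x^*)^2\le1$. □

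The remaining algorithms use the *dense form* of a relaxation. On the index set $\{0,\dots,n\}$, define the matrix $A$ with zero row and column $0$, and the affine map $u$, by

$$A_{ij}:=\frac{sQ_{ij}}{\pi_i\pi_j},\qquad u_j(y):=\pi_jy_j\quad(i,j\ge1),\qquad u_0(y):=1-\pi^\mathsf{T}y.$$

Lemma 12 and the preceding proof show:

**Observation 14** *The matrix $A$ is a Gram matrix of bundles under $Q$. It has the same rank as $Q$, and its entries lie in $[0,1]$. For $y\in K$, the vector $u(y)$ is a probability vector with $u(y)^\mathsf{T}Au(y)=s\,q(y)$. Moreover, $s\,\mathrm{OPT}\ge1/(128\alpha)$.*

## 5 FPTAS

Let $Q$ have rank $r$, so that we may take $\alpha=r$ by Lemma 6. Like Bökler et al. (2022), we track a few linear objectives on a geometric grid. No such objectives are given to us, so we select them among the rows of $A$, as a barycentric spanner (Awerbuch and Kleinberg 2008). Since $q$ need not be monotone in them, we approximate them from both sides. Merging along a balanced tree follows Lampis (2014).

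**Algorithm 2** Use $h=16$. Let $\eta:=\varepsilon/(512r^2)$, $D:=\lceil\log_2n\rceil$ and $\beta:=1+\eta/(4D)$. Process each relaxation $K$ as follows.

Choose $r$ linearly independent rows of $A$. While the representation of some row in this basis has a coefficient of absolute value above 2, exchange that row for the corresponding basis row. For the final rows $j_1,\dots,j_r$, define the linear forms $f_t(x):=(Au(x))_{j_t}$. Obtain $\tilde f_t$ by rounding their coefficients down to multiples of $\eta/(4n)$.

Place the items at the leaves of a binary tree of depth $D$. The list of leaf $j$ holds the values 0 and 1 of $x_j$, or only the prescribed value if $K$ fixes $x_j$. At an inner node, combine all pairs of partial solutions from the lists of its children. Discard those with $\tilde f_t>2$ for some $t$. Group the others by the vector $(\lfloor\log_\beta\tilde f_t\rfloor)_t$, where $\log 0:=-\infty$, and keep one of least weight in each group. The feasible solutions at the root are the candidates. ◁

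**Theorem 15** *For non-negative $Q$ of rank $r$ and $0<\varepsilon\le1/2$, Algorithm 2 is a $(1-\varepsilon)$-approximation with running time $(r/\varepsilon)^{\mathcal O(r)}N^{\mathcal O(1)}$.*

**Proof** The forms $f_t$ have non-negative coefficients and are at most 1 on $K$. Moreover, $\beta^D\le1+\eta/2$. By induction, the list at a node of height $i$ contains a partial solution that is no heavier than the restriction of $x^*$, and whose values $\tilde f_t$ differ from those of this restriction by a factor of at most $\beta^i$ in either direction. The required combination is never discarded, because $\beta^D\le2$.

At the root we thus find a binary $x\in K$ with $|f_t(x)-f_t(x^*)|\le\eta$ for all $t$. Write $u=u(x)$ and $u^*=u(x^*)$. The choice of the basis gives $\|A(u-u^*)\|_\infty\le2r\eta$. By Observation 14,

$$s\,|q(x)-q(x^*)|=|(u+u^*)^\mathsf{T}A(u-u^*)|\le4r\eta\le\varepsilon s\,\mathrm{OPT}.$$

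For the running time, fix $r$ independent columns of $A$. Each exchange more than doubles the absolute value of the minor formed with the basis rows. These minors have polynomial encoding length, so there are polynomially many exchanges. Each list has size at most $(3+\log_\beta(8n/\eta))^r\in(r\varepsilon^{-1}\log n)^{\mathcal O(r)}$. The bound follows from $(\ln n)^m\le m!\,n$. □

**Observation 16** *For positive semidefinite non-negative $Q$ of fixed rank, the cardinality case is solvable in polynomial time.*

Indeed, $q$ is then a convex function of a fixed number of rational linear forms. Onn (2003) maximizes such functions over the bases of a matroid in polynomial time, and we use the uniform matroid. This completes parts (a) and (b) of Theorem 3.

## 6 PTAS and QPTAS

The next algorithm uses exhaustive sampling, as known for dense problems (Arora et al. 1999; Alon et al. 2014; Barman 2018). The new point is to determine when a constant sample size suffices.

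**Algorithm 3** The parameters are $0<\varepsilon\le1/2$ and $m\in\mathbb N$. Use $h=\lceil2/\varepsilon^3\rceil$. For each relaxation $K$ and each probability vector $z$ on $\{0,\dots,n\}$ whose entries are multiples of $1/m$, solve the linear program

$$\max_{y\in K}\ \Big(z^\mathsf{T}Au(y)-\max_j\big(A(z-u(y))\big)_j\Big).\tag{2}$$

Round its solution by Lemma 7. ◁

The running time is $n^{\mathcal O(m+h)}N^{\mathcal O(1)}$. For a probability vector $u$, let $z$ be the empirical distribution of $m$ independent samples from $u$, and define

$$\varphi_{A,u}(m):=\mathbb E\max_j\big(A(z-u)\big)_j.$$

This function is non-increasing in $m$. Indeed, the maximum is convex in $z$, and an empirical distribution is the average of those obtained by leaving out one sample.

**Lemma 17** *Let $Q$ be $\alpha$-concave. If $\varphi_{A,u(x^*)}(m)\le\varepsilon/(128\alpha)$, then Algorithm 3 is a $(1-\varepsilon)^4$-approximation.*

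**Proof** The inner maximum in (2) is at least $u(y)^\mathsf{T}A(z-u(y))$. So the objective at $y$ is at most $s\,q(y)$. If $z$ is sampled from $u(x^*)$, the expected objective at $x^*$ is

$$s\,\mathrm{OPT}-\varphi_{A,u(x^*)}(m)\ge(1-\varepsilon)s\,\mathrm{OPT}.$$

Some $z$ therefore yields a point $y$ with $q(y)\ge(1-\varepsilon)\mathrm{OPT}$. Now apply Lemma 7. □

**Theorem 18** *If $\mathcal C$ is closed and satisfies (I), Algorithm 3 yields a QPTAS for* QKP($\mathcal C$).

**Proof** Since $A$ has entries in $[0,1]$, Hoeffding's lemma gives $\varphi_{A,u}(m)\le\sqrt{\ln(n+1)/(2m)}$. With $\alpha$ from Lemma 6, some $m\in\mathcal O(\alpha^2\varepsilon^{-2}\log n)$ suffices. □

Together with Theorem 13, this completes part (d). For part (c) we remove the dependence of $m$ on $n$.

**Lemma 19** *Let $0<\gamma<1$ and $\delta:=\gamma^3/16$. Suppose that a closed class $\mathcal C$ omits some symmetric $k\times k$ matrix with entries in $[1,1+\delta]$. Then there is $m\in\mathcal O(k^2/\delta^2)$ such that $\varphi_{A,u}(m)\le\gamma$ for all $A\in\mathcal C$ with entries in $[0,1]$ and all probability vectors $u$ with $u^\mathsf{T}Au\ge\gamma$.*

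**Proof** Let $m_0:=\lceil Ck/\delta^2\rceil$ for a large absolute constant $C$, and let $m:=km_0$. Assume that $A$ and $u$ violate the claim. We show that $\mathcal C$ then contains all symmetric $k\times k$ matrices with entries in $[1,1+\delta]$. In this proof, $\langle a,b\rangle:=a^\mathsf{T}Ab$. Set

$$V:=\langle u,u\rangle\in[\gamma,1],\qquad\lambda:=\gamma^2/8,\qquad\xi:=\delta/4,$$

and note that $\lambda\gamma=2\delta$.

*Step 1: Items that recognize sets of samples.* Draw $k$ independent blocks of $m_0$ samples from $u$, with empirical distributions $z_1,\dots,z_k$. For non-empty $S\subseteq\{1,\dots,k\}$, let $z_S$ be the average of the $z_i$ with $i\in S$. Let $y_S$ be the first unit vector $e_j$ that maximizes $\langle e_j,z_S-u\rangle$. Set $y_\emptyset:=0$. We claim that, with positive probability, all of the following hold:

$$|\langle z_i,z_j\rangle-V|\le\xi\qquad\text{for all }i,j,\tag{3}$$

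$$\langle y_S,z_i-u\rangle\le\xi\qquad\text{for all }S\text{ and }i\notin S,\tag{4}$$

$$\langle y_S,z_i-u\rangle\ge\gamma-2\xi\qquad\text{for all }S\text{ and }i\in S.\tag{5}$$

For (3), the expectation of $\langle z_i,z_j\rangle$ is within $1/m_0$ of $V$, and one sample changes this quantity by at most $2/m_0$. So McDiarmid's inequality applies.

For (4), $y_S$ is independent of $z_i$, and Hoeffding's inequality applies.

For (5), the maximum $\langle y_S,z_S-u\rangle$ has expectation $\varphi_{A,u}(|S|m_0)\ge\varphi_{A,u}(m)>\gamma$. McDiarmid's inequality bounds the probability that it is below $\gamma-\xi$. Conditioned on $z_S$, the vector $y_S$ is fixed, and block $i$ is a uniformly random $m_0$-subset of the $|S|m_0$ samples. Hoeffding's inequality for sampling without replacement thus bounds the probability that $\langle y_S,z_i-z_S\rangle<-\xi$.

There are $\mathcal O(k2^k)$ bad events, each of probability at most $2\exp(-\Omega(m_0\xi^2))$. For large $C$, the claim follows. Fix an outcome that satisfies (3)–(5).

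*Step 2: A continuous family of Gram matrices.* For a symmetric matrix $B\in[0,1]^{k\times k}$, define

$$y_j:=\sum_S\Big(\prod_{i\in S}B_{ij}\prod_{i\notin S}(1-B_{ij})\Big)y_S,\qquad c_j:=\frac{\langle y_j,u\rangle}V,\qquad b_j:=(1-\lambda c_j)z_j+\lambda y_j.$$

Each $y_j$ is a convex combination of the $y_S$. Hence $0\le c_j\le1/V\le1/\gamma$, and $b_j$ is a bundle. The Gram matrix $G(B)$ of $b_1,\dots,b_k$ therefore lies in $\mathcal C$. It depends continuously on $B$. Expanding and using (3), we find

$$G_{ij}(B)=V+\lambda\big(\langle y_j,z_i-u\rangle+\langle y_i,z_j-u\rangle\big)+\lambda^2R_{ij}+E_{ij},$$

where $|E_{ij}|\le\xi$ and

$$R_{ij}=c_ic_jV+\langle y_i,y_j\rangle-c_i\langle z_i,y_j\rangle-c_j\langle z_j,y_i\rangle.$$

We have $|R_{ij}|\le2/\gamma$, so $\lambda^2|R_{ij}|\le\delta/2$.

If $B_{ij}=0$, then $y_j$ involves only sets without $i$, and $y_i$ only sets without $j$. By (4),

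$$G_{ij}(B)\le V+2\lambda\xi+\delta/2+\xi\le V+\delta.$$

If $B_{ij}=1$, then (5) gives in the same way

$$G_{ij}(B)\ge V+4\delta-4\lambda\xi-\delta/2-\xi\ge V+3\delta.$$

Both bounds include the case $i=j$.

*Step 3: Every target is attained.* The Poincaré–Miranda theorem states that a continuous map $F:[0,1]^d\to\mathbb R^d$ has a zero if each $F_e$ is non-positive where coordinate $e$ is 0 and non-negative where it is 1. Let $T$ be any symmetric $k\times k$ matrix with entries in $[V+\delta,V+3\delta]$. Apply the theorem to $G(B)-T$, with one coordinate for each pair $i\le j$. It shows that $T\in\mathcal C$.

Since $V+\delta\le2$, division by $V+\delta$ yields all symmetric $k\times k$ matrices with entries in $[1,1+\delta]$. This contradicts the assumption on $\mathcal C$. □

**Theorem 20** *If $\mathcal C$ is closed and satisfies (I) and (J), Algorithm 3 yields a PTAS for* QKP($\mathcal C$).

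**Proof** Take $\alpha$ from Lemma 6, and apply Lemma 19 with $\gamma:=\varepsilon/(128\alpha)$. The resulting $m$ depends only on $\mathcal C$ and $\varepsilon$. By Observation 14, the lemma applies to the dense form $A$ and to $u(x^*)$. Lemma 17 gives the guarantee. □

This completes the proof of Theorem 3.

The scheme also handles irrational $Q\in\mathcal C$, given a rational symmetric $Q'$ with $Q\le Q'\le(1+\gamma)Q$ for $\gamma:=\varepsilon/(512\alpha)$. The matrix $Q'$ is $2\alpha$-concave. Its dense form $A'$ satisfies $A\le A'\le(1+\gamma)A$ for some $A\in\mathcal C$. For the vector $u$ of an optimal solution under $Q'$, we get $u^\mathsf{T}Au\ge\gamma$ and $\varphi_{A',u}(m)\le\varphi_{A,u}(m)+\gamma\le2\gamma$. So Lemma 17 applies to $Q'$, and the values under $Q$ and $Q'$ differ by a factor of at most $1+\gamma$.

**Corollary 21** *For every fixed $r$,* QKP *has a PTAS on non-negative matrices with at most $r$ positive eigenvalues.*

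**Proof** This class is closed and contains no positive definite matrix of order $r+1$. So it omits a neighborhood of $I_{r+1}$ and every matrix $J+\delta I$ of that order. □

The continuous counterpart of this corollary is due to Vavasis (1992), and his method could replace sampling here. Our second application has no such spectral restriction.

**Corollary 22** *Max-sum dispersion under a knapsack constraint has a QPTAS for all metrics. For every fixed $1\le p<\infty$, it has a PTAS for point sets in $\ell_p$ of arbitrary dimension.*

**Proof** For a distance matrix, a bundle is a finitely supported measure $\mu$, whose mass we denote by $|\mu|$. Integrating the triangle inequality gives

$$|\nu|\,q(\mu)\le2|\mu|\,\langle\mu,\nu\rangle.\tag{6}$$

Multiplying (6) by its symmetric version yields $q(\mu)q(\nu)\le4\langle\mu,\nu\rangle^2$. So the closed class generated by all metrics satisfies (I) with $k=2$. It remains to prove (J) for the class generated by $\ell_p$.

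We first record a property of the ball $B_R$ of radius $R$ in $\ell_p$. Krivine and Maurey (1981) showed that, for bounded sequences in an $L_p$-space, the two iterated limits of $\|x_i-y_j\|$ agree whenever both exist. Ultrapowers of $\ell_p$ are $L_p$-spaces (Dacunha-Castelle and Krivine 1972). Hence, for each $\gamma>0$, there is a bound on the length of sequences in $B_R$ that satisfy, for some $\theta$,

$$\|x_i-y_j\|\ge\theta+\gamma\ \text{ for }i<j,\qquad\|x_i-y_j\|\le\theta\ \text{ for }i>j.$$

The functions $x\mapsto\|x-y\|$ on $B_R$, with $y\in B_R$, thus have finite fat-shattering dimension at every scale, since a large shattered set would give such sequences after pigeonholing its thresholds. By Alon et al. (1997), their restrictions to any $k$ points have sup-norm nets of size $2^{\mathcal O(\log^2k)}$ at every fixed accuracy. Hoeffding's inequality then gives, for uniform $\sigma\in\{-1,1\}^k$,

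$$\mathbb E_\sigma\sup_{y\in B_R}\Big|\sum_{i=1}^k\sigma_ia_i\|x_i-y\|\Big|\in o(k),\tag{7}$$

uniformly over $x_i\in B_R$ and $a_i\in[0,1]$.

Suppose that (J) fails for some $\delta\le1$. For every $k$, there are then measures $\mu_1,\dots,\mu_k$ and $\nu_\sigma$, for $\sigma\in\{-1,1\}^k$, with all Gram entries in $[1,2]$ and $\langle\mu_i,\nu_\sigma\rangle=1+\delta(1+\sigma_i)/2$. Thus

$$\mathbb E_\sigma\sum_i\sigma_i\langle\mu_i,\nu_\sigma\rangle=\delta k/2.\tag{8}$$

By (6), the masses differ by a factor of at most 4. After rescaling the measures and the space, they lie in $[1/4,1]$. Translate a suitable support point of $\mu_1$ to the origin, so that $\int\|x\|\,d\mu_1\le8$. By the triangle inequality, all first moments are then at most 40.

Let $\chi$ be the indicator function of $B_R$. In (8), replace $\|x-y\|$ by

$$\chi(x)\chi(y)\|x-y\|+\big(1-\chi(x)\chi(y)\big)\big(\|x\|+\|y\|\big).$$

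The pointwise error is at most $2(1-\chi(x))\|y\|+2(1-\chi(y))\|x\|$. By Markov's inequality, the left side of (8) changes by $\mathcal O(k/R)$.

The second summand is a signed sum of four products $f(x)g(y)$ whose factors have bounded integrals. It therefore contributes $\mathcal O(\sqrt k)$. The first summand contributes $o(k)$, by Jensen's inequality and (7) with $x_i$ drawn from $\mu_i/|\mu_i|$ and $a_i=|\mu_i|\chi(x_i)$. Choosing first $R$ and then $k$ large contradicts (8). □

## 7 Conclusion

Under the hypotheses of Definition 4, we determined which classes closed under bundling admit an FPTAS, a PTAS, a QPTAS or a constant-factor approximation for QKP. The answer is the same for knapsack and cardinality constraints. Within this framework, bounded rank is the only source of an FPTAS, and a constant-factor approximation exists exactly when a QPTAS does. The hardness of RKP extends to every closed class in which some member has a negative eigenvalue.

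It remains open which closed classes admit a PTAS whose exponent is independent of $\varepsilon$, and whether Theorem 11 holds without SSEH.
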